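# Dimension-Free Universality of Subequivariant Networks and Its Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Subequivariant networks respect the symmetry that survives an external field by applying an MLP to the inner products of the input vectors and the field. Han et al. proved that this model is universal. Two questions remain: 1) Can the MLP have size polynomial in the number of input channels? 2) What is lost by forcing it to work with inner products? We answer both for spectral Barron targets, in any dimension $d$ and with any number $k<d$ of fields. We show that 1) one hidden layer of $N$ sine neurons achieves $L^2$ error $O(N^{-1/2})$ at smoothness $s_*=(d-k)(k+1)/2$, with a constant independent of the number of channels; 2) below $s_*$, no activation achieves this rate with one hidden layer, even with unrestricted weights; 3) for every smooth non-polynomial activation, smoothness $s_*+1/2$ suffices with one hidden layer and $(d-k)/2$ with two. The upper bounds also hold uniformly, up to a logarithm and the square root of the input dimension. Under gravity in $\mathbb R^3$, Barron's original class is approximated to accuracy $\epsilon$ by $\tilde O(\epsilon^{-2})$ neurons in two hidden layers, whereas one hidden layer needs $\Omega(\epsilon^{-10/3})$.

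## 1 Introduction

A learned simulator should share the symmetries of the system it imitates. Turning a stack of blocks about the vertical axis does not change how it collapses, but tilting it does. Han et al. [6] call this reduced symmetry *subequivariance*. They enforce it by appending the gravity vector $\vec g$ to the input vectors $Z\in\mathbb R^{3\times m}$ and computing
$$[Z,\vec g]\,\sigma\big([Z,\vec g]^\top[Z,\vec g],\,h\big),$$
where $h\in\mathbb R^n$ holds scalar features and $\sigma$ is an MLP. Their main theorem says that this form approximates every subequivariant function. We read it in the usual way, as uniform approximation of continuous functions on compact sets.

That theorem does not bound the size of $\sigma$. General rates for Hölder functions give sizes exponential in $m+n$, and a single message in a simulator already involves many channels. For unconstrained networks, Barron's theorem [1] avoids this growth when the target has a finite Fourier moment. However, its proof samples plane waves in the input coordinates, which the MLP above cannot see. Averaging a plane wave over the symmetry group produces a Bessel function of a matrix, and a network acting on inner products needs many neurons to represent it.

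In this work, we determine how much smoothness is needed to pay for those neurons. **1.** We strengthen the universality theorem of [6] to an error bound for every continuous target, with the rate $N^{-1/2}$ on Barron classes (Theorem 1). **2.** We prove a lower bound for every activation, which shows that our exponent and our smoothness threshold are optimal for one hidden layer (Theorem 2). **3.** We apply these results to gravity and separate designs that universality alone cannot distinguish.

## 2 Related Work

**Universality of equivariant models.** Scalarization by inner products rests on classical invariant theory [21] and was developed for learning by Villar et al. [20] and Huang et al. [9]. Han et al. [6] extended it to gravity. Recent work proves universality for subgroups through symmetry-breaking inputs [5] and completeness of message passing with vector features [2]. These results do not give approximation rates.

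**Approximation rates under symmetry.** Siegel et al. [19] show that several deep ReLU architectures approximate symmetric $\alpha$-Hölder functions with about $\epsilon^{-D/(2\alpha)}$ parameters, where $D$ is the dimension of the orbit space. For point clouds, $D$ grows linearly with the number of points. Closest to our work are Mei et al. [14] and Yang and Zhu [22], who average each neuron over the group. The latter prove Barron-type rates for invariants of finite groups, and leave equivariant targets and spectral Barron spaces for future work. For a continuous group, an averaged neuron is itself an integral. We study a finite MLP, so the cost of that integral must be counted.

**Barron classes and ridge functions.** Without symmetry, the rate $N^{-1/2}$ holds at smoothness $0$ for sinusoids [10], at smoothness $1$ for sigmoids [1], and at smoothness $1/2$ by the sharper analysis of [11, 12]. We borrow from [11, 12] the idea of sampling expensive frequencies less often, and from Mhaskar [15] the realization of polynomials by divided differences. Lower bounds for ridge sums on Sobolev classes appear in [13, 4]. Ours starts from the observation used by Eldan and Shamir [3] that a ridge function has its spectrum on a line. The new ingredients are a bounded-variance decomposition of the matrix Bessel function of Herz [7] and a test function that gives the matching lower bound.

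## 3 Dimension-Free Subequivariant Approximation

### 3.1 Background

**Subequivariance.** Let $G\in\mathbb R^{d\times k}$ have linearly independent columns, where $0\le k<d$, and let $O_G(d)=\{O\in O(d):OG=G\}$. Fix a compact set $K\subset\mathbb R^{d\times m}\times\mathbb R^n$ that is invariant under $(Z,h)\mapsto(OZ,h)$ for these $O$. A function $f:K\to\mathbb R^{d\times m'}$ is *subequivariant* if $f(OZ,h)=Of(Z,h)$ for all $O\in O_G(d)$. The model is
$$f_\sigma(Z,h)=[Z,G]\,\sigma\big([Z,G]^\top[Z,G],\,h\big),\tag{1}$$
where $\sigma$ is an MLP with values in $\mathbb R^{(m+k)\times m'}$. Every such model is subequivariant. Gravity is the case $(d,k)=(3,1)$. Throughout,
$$p=d-k,\qquad s_*=\frac{p(k+1)}2 .$$

**Barron norms.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|f\|_K=\sup_K|f|$. Following [1], a frequency is measured by $|\omega|_K=\sup_{x\in K}|\langle\omega,x\rangle|$.

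**Definition 1.** For $s\ge0$, let
$$\|F\|_{\mathcal B^s}=\inf\Big\{\int(1+|\omega|_K)^s\,d|\mu|(\omega):\ F(x)=\int e^{\mathrm i\langle\omega,x\rangle}d\mu(\omega)\ \text{ on }K\Big\},$$
where $\mu$ ranges over $\mathbb C^{d\times m'}$-valued measures.

Barron's original class is $\mathcal B^1$. The norm concerns the target in the physical coordinates $x=(Z,h)$. We assume nothing about its expression through inner products.

### 3.2 Universality with a Rate

Call a continuous activation *smooth* if it is $C^\infty$ and non-polynomial on some open interval. Examples are SiLU, GELU, tanh and softplus. We consider three types of MLP, each with its own smoothness index.

| Case | Hidden layers | Activation | Index $s$ | $s$ for gravity |
|---|---|---|---|---|
| (a) | one | sine | $s_*$ | $2$ |
| (b) | one | any smooth | $s_*+1/2$ | $5/2$ |
| (c) | two | any smooth | $p/2$ | $1$ |

**Theorem 1.** *Fix one of the cases (a)–(c), and let $\sigma$ range over MLPs of that type with at most $N$ hidden neurons in total. For every continuous subequivariant $f$ and every $N\ge1$,*
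$$\inf_\sigma\|f-f_\sigma\|_K\le\inf_F\Big\{\|f-F\|_K+C_d\,\|F\|_{\mathcal B^s}\sqrt{\frac{(m+n)\log(2N)}N}\Big\}.\tag{2}$$
*Here $F:K\to\mathbb R^{d\times m'}$ need not be subequivariant, and $C_d$ depends only on $d$. If the left side is measured in $L^2(\nu)$ for a probability measure $\nu$ on $K$, the square root can be replaced by $N^{-1/2}$.*

The proof is in Appendix A.1. A symmetrized plane wave depends on a $p\times p$ Gram matrix, and a direct polynomial approximation has high degree in every entry. We write it instead as an average, over random bases, of functions with bounded degree in the off-diagonal entries. The main estimate is that the variance of this average stays bounded at all frequencies and all inputs, including rank-deficient ones.

**Comparison with the original universality theorem.** Trigonometric polynomials are dense in $C(K)$ and have finite Barron norms. The right side of (2) therefore tends to zero for every continuous $f$, which recovers Theorem 1 of [6]. Taking $F=f$ shows that $\tilde O((m+n)\|f\|_{\mathcal B^s}^2\epsilon^{-2})$ neurons give uniform error $\epsilon$. In $L^2(\nu)$, the count is $O(\|f\|_{\mathcal B^s}^2\epsilon^{-2})$, with no further dependence on $m$, $n$ or $m'$.

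The next theorem shows that $s_*$ is the exact threshold for one hidden layer.

**Theorem 2.** *Let $m\ge p$, $n\ge1$ and $s\ge0$. Let $K$ consist of all $(Z,h)$ such that each column of $Z$ has norm at most $2$ and $h\in[-1,1]^n$. Put*
$$D=\frac{p(p+1)}2+kp+n-1 .$$
*There is $c=c(d,n,s)>0$ with the following property. For every $N\ge1$, some subequivariant $f$ with $\|f\|_{\mathcal B^s}\le1$ satisfies*
$$\|f-f_\sigma\|_K\ge c\,N^{-\frac12-\frac{s-s_*}{D}}\tag{3}$$
*for every $\sigma$ with one hidden layer of $N$ neurons, arbitrary continuous activations and arbitrary weights. For $m=p$, the bound also holds in $L^2$ of the uniform distribution on $K$.*

The proof is in Appendix A.2. For $s<s_*$, the bound rules out the rate $N^{-1/2}$ by a power of $N$. For $s=s_*$, it matches case (a) up to a constant in $L^2$, and up to $\sqrt{\log N}$ in the uniform norm. For any $s$, it shows that no exponent better than $1/2$ holds for all $n$.

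### 3.3 Application to Physical Scenes with Gravity

We now take $(d,k)=(3,1)$, so that $s_*=2$.

**1. A second hidden layer improves the exponent.** On the unit ball of $\mathcal B^1$, case (c) gives uniform error $\epsilon$ with $\tilde O((m+n)\epsilon^{-2})$ neurons. This covers SiLU networks with three linear layers, the depth and activation used in [6]. For $m=2$ and $n=1$, Theorem 2 has $D=5$ and gives error at least $cN^{-3/10}$. One hidden layer thus needs $\Omega(\epsilon^{-10/3})$ neurons on the same class.

**2. Separating the heights lowers the threshold.** Split $Z$ into its horizontal part $X\in\mathbb R^{2\times m}$ and its heights $T\in\mathbb R^{1\times m}$, and consider
$$\Big[\binom X0,\vec g\Big]\,\sigma(X^\top X,T,h).\tag{4}$$
These features carry the same information as those in (1), because $Z^\top Z=X^\top X+T^\top T$. The two models nevertheless have different thresholds.

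**Corollary 3.** *For the model (4), Theorem 1 and the uniform bound (3) hold with $s_*=1$ and $D=n+2$.*

The proof is in Appendix A.3.

## 4 Discussion

**Limitations and Future Work.** The upper bounds count neurons and may use very large weights. They do not cover ReLU or address training. For a prescribed smooth activation such as SiLU, we locate the one-layer threshold only within $[s_*,s_*+1/2]$. We do not claim that the index in case (c) is optimal, or that (3) is the exact rate when $s\ne s_*$.

**Conclusion.** Subequivariant scalarization approximates Barron targets at a dimension-free rate. With one hidden layer and the best choice of activation, this rate requires exactly $(d-k)(k+1)/2$ orders of Barron smoothness.

## A Theoretical Preliminaries and Proofs

Changing the basis of the column space of $G$ changes the input and output of $\sigma$ by invertible linear maps. After also rotating $\mathbb R^d$, we may assume
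$$G=\binom0{I_k},\qquad Z=\binom XT,\qquad X\in\mathbb R^{p\times m}.$$
The group is then $O(p)$ acting on $X$, and the inputs of $\sigma$ are $(Z^\top Z,T,h)$.

Put $q=p(p-1)/2$. The letter $V$ denotes a Haar-distributed element of $O(p)$, and $dO$ is Haar probability measure. Define
$$\Phi(M)=\int_{O(p)}e^{\mathrm i\langle O,M\rangle}dO,\qquad M\in\mathbb R^{p\times p}.$$
Our Fourier transform is $\hat g(\xi)=\int g(y)e^{-\mathrm i\xi\cdot y}dy$. The *spectrum* of $g$ is the support of $\hat g$. We use the following standard facts.

- **(F1)** A polynomial invariant under $M\mapsto OM$ for all $O\in O(p)$ is a polynomial in $M^\top M$ [21].
- **(F2)** In polar coordinates $Y=OS^{1/2}$ on $\mathbb R^{p\times p}$, we have $dY=c\det(S)^{-1/2}dO\,dS$. For symmetric $B=V\operatorname{diag}(b)V^\top$, we have $dB=c'|\Delta(b)|\,db\,dV$, where $\Delta(b)=\prod_{i<j}(b_i-b_j)$ [16].
- **(F3)** A $C^\infty$ non-polynomial function on an open interval has a point at which its derivatives of all orders $\ge0$ are nonzero. This theorem of Corominas and Sunyer Balaguer is recalled in [18, Section 3].
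- **(F4)** Let $\zeta$ be a Hilbert-valued random variable with $|\zeta|\le b$ and $\mathbb E|\zeta|^2\le v$. With probability at least $1-2e^{-t}$, the mean of $N$ independent copies is within $C(\sqrt{vt/N}+bt/N)$ of $\mathbb E\zeta$. The constant $C$ is absolute [17].

### A.1 Proof of Theorem 1

In this subsection, all constants, including those implicit in $\lesssim$, depend only on $d$. Fix $n_0=p^2+1$ and $L=2n_0+2$. Let $\mathcal P$ be the space of polynomials in the entries of $M^\top M$ whose total degree in the off-diagonal entries is at most $pL$.

Let $M_i$ be the columns of $M$, and let $\varsigma_1\ge\dots\ge\varsigma_p$ be its singular values. Put $r_i=1+|M_i|$ and $a_i=1+\varsigma_i$. Sort the $r_i$ as $r_{(1)}\ge\dots\ge r_{(p)}$, and define
$$\Pi(M)=\prod_{i<j}\frac{r_{(i)}}{r_{(j)}},\qquad \delta(M)=\min_l\frac{a_l}{r_{(l)}} .$$
Since $\varsigma_p\le\min_i|M_i|$, we have $0<\delta\le1$. Removing the $l-1$ longest columns is a perturbation of rank at most $l-1$, so
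$$a_l\le\sqrt p\;r_{(l)}.\tag{5}$$

The proof uses four lemmas. The first three decompose $\Phi$, and the fourth counts neurons.

**Lemma 1.** *There is a smooth function $\psi:\mathbb R^{p\times p}\to\mathbb C$ with compact spectrum, whose Taylor polynomials at $0$ lie in $\mathcal P$, such that*
$$\mathbb E\,\psi(MV)=\Phi(M),\qquad |\psi(M)|\lesssim\Pi(M)^{1/2}\delta(M)^L .$$

*Proof.* We impose the constraint $Y^\top Y=I$ by Fourier inversion, as is customary in matrix integrals, and insert a power of $\det Y$ to suppress degenerate $Y$. Choose $\kappa\in C^\infty(\mathbb R)$ with $\kappa(p)=1$ and $\kappa=0$ on $[2p,\infty)$. For symmetric $B$, let
$$\mathcal I(B,M)=\int_{\mathbb R^{p\times p}}\kappa(|Y|^2)\det(Y)^{2L}\,e^{\mathrm i\langle Y,M\rangle+\mathrm i\langle B,I-Y^\top Y\rangle}\,dY .$$
Substituting $YV$ for $Y$ gives
$$\mathcal I(VBV^\top,M)=\mathcal I(B,MV).\tag{6}$$

**1. Diagonal $B$.** Let $\mathcal J$ be the entire function for which $\mathcal J(|y|^2)$ is the mean of $e^{\mathrm i\theta\cdot y}$ over $\theta\in S^{p-1}$. Its $\gamma$-th derivative at $t>0$ is a constant times $t^{-\nu/2}J_\nu(\sqrt t)$, where $J_\nu$ is the Bessel function of order $\nu=p/2-1+\gamma$. Hence
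$$|\mathcal J^{(\gamma)}(t)|\le C_{p,\gamma}(1+t)^{-\gamma/2-(p-1)/4}\qquad(t\ge0).\tag{7}$$

The operator $\det(-\mathrm i\partial_M)^{2L}$ differentiates each column exactly $2L$ times. By the chain rule, there are polynomials $Q_\gamma$ of degree at most $2pL$ such that, for every smooth $\phi$,
$$\det(-\mathrm i\partial_M)^{2L}\phi(|M_1|^2,\dots,|M_p|^2)=\sum_{\gamma\in\{L,\dots,2L\}^p}Q_\gamma(M)\,(\partial^\gamma\phi)(|M_1|^2,\dots,|M_p|^2).\tag{8}$$
Replace the factor $\det(Y)^{2L}$ in $\mathcal I$ by this operator, and use polar coordinates in each column, with $t_i=|Y_i|^2$. We obtain
$$\mathcal I(\operatorname{diag}b,M)=c\,e^{\mathrm i\sum b_i}\sum_\gamma Q_\gamma(M)\hat H_\gamma(b),$$
where
$$H_\gamma(t)=\kappa\Big(\sum_it_i\Big)\prod_it_i^{\gamma_i+p/2-1}\mathcal J^{(\gamma_i)}(t_i|M_i|^2)$$
on the positive orthant, and $H_\gamma=0$ elsewhere.

Differentiate the $i$-th factor $\alpha_i\le n_0$ times. The result is a combination of the terms
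$$t_i^{\gamma_i+p/2-1-\alpha_i+l}\,|M_i|^{2l}\,\mathcal J^{(\gamma_i+l)}(t_i|M_i|^2),\qquad 0\le l\le\alpha_i .$$
For $0<t_i\le2p$ we have $1+t_i|M_i|^2\gtrsim t_ir_i^2$. By (7), each term is at most a constant times
$$t_i^{(\gamma_i+l)/2-\alpha_i+(p-3)/4}\;r_i^{\,l-\gamma_i-(p-1)/2}.$$
The exponent of $t_i$ is at least $L/2-n_0-1/2=1/2$. Thus $H_\gamma\in C^{n_0}(\mathbb R^p)$, its support lies in $[0,2p]^p$, and
$$\|\partial^\alpha H_\gamma\|_\infty\lesssim\prod_ir_i^{\alpha_i-\gamma_i-(p-1)/2}\qquad(|\alpha|\le n_0).\tag{9}$$
In particular,
$$|\mathcal I(\operatorname{diag}b,M)|\lesssim(1+|M|)^C(1+|b|)^{-n_0}.\tag{10}$$

**2. The averaging identity.** Since $n_0>q+p$, equations (6) and (10) and fact (F2) show that $\mathcal I(\cdot,M)$ is integrable. Also by (F2),
$$\mathcal I(B,M)=c\int_{S\succ0}\kappa(\operatorname{tr}S)\det(S)^{L-1/2}\,\Phi(MS^{1/2})\,e^{\mathrm i\langle B,I-S\rangle}dS .$$
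The amplitude extends by zero to a continuous, compactly supported function of $S$. Fourier inversion at $S=I$ shows that $\int\mathcal I(B,M)\,dB$ is a fixed positive multiple of $\Phi(M)$. By (6) and (F2), a suitable constant $c_p$ therefore makes
$$\psi(M)=c_p\int_{\mathbb R^p}|\Delta(b)|\,\mathcal I(\operatorname{diag}b,M)\,db$$
satisfy $\mathbb E\psi(MV)=\Phi(M)$.

Restricting this integral to $|b|\le R$ gives a function with spectrum in $\{|Y|^2\le2p\}$. By (10), these functions converge to $\psi$ as tempered distributions when $R\to\infty$. So $\psi$ has spectrum in the same ball. Moreover,
$$\psi=c\sum_\gamma Q_\gamma\Psi_\gamma,\qquad \Psi_\gamma=\int|\Delta(b)|\,\hat H_\gamma(b)\,e^{\mathrm i\sum b_i}db .$$
As a $C^{n_0}$-valued function of $(|M_1|^2,\dots,|M_p|^2)$, $H_\gamma$ is entire. Hence $\Psi_\gamma$ is an entire function of these $p$ variables.

**3. The size of $\Psi_\gamma$.** Apply the identity
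$$|v|=\frac1\pi\int_0^\infty\frac{2-2\cos\tau v}{\tau^2}\,d\tau$$
to each factor of $|\Delta(b)|$. This writes $\Psi_\gamma$ as a constant times the integral, against $\prod_{i<j}\tau_{ij}^{-2}d\tau_{ij}$, of an iterated second difference of $H_\gamma$ at $(1,\dots,1)$. The steps are $\tau_{ij}(\mathbf e_i-\mathbf e_j)$, where the $\mathbf e_i$ are the coordinate vectors.

Each second difference can be bounded either by the supremum or by two derivatives. Since $2q\le n_0$, (9) bounds the iterated difference by
$$C\prod_ir_i^{-\gamma_i-(p-1)/2}\prod_{i<j}\min\{1,\tau_{ij}^2\max(r_i,r_j)^2\}.$$
Integration in $\tau_{ij}$ contributes $2\max(r_i,r_j)$. Using $\prod_ir_i^{(p-1)/2}=\prod_{i<j}\sqrt{r_ir_j}$, we get
$$|\Psi_\gamma|\lesssim\Pi^{1/2}\prod_ir_i^{-\gamma_i}.\tag{11}$$

**4. The size of $Q_\gamma$.** Let $\Gamma$ be a standard Gaussian $p\times p$ matrix, and let $\Xi=\operatorname{diag}(\xi_i)$ with $\xi_i\ge0$. Apply (8) to $\exp(-\frac12\sum\xi_i|M_i|^2)=\mathbb Ee^{\mathrm i\langle\Gamma\Xi^{1/2},M\rangle}$ and complete the square. This gives
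$$\sum_\gamma Q_\gamma(M)\prod_i(-\xi_i/2)^{\gamma_i}=\mathbb E\det\big(\Gamma\Xi^{1/2}+\mathrm iM\Xi\big)^{2L}.\tag{12}$$
The right side is invariant under $M\mapsto OM$. By (F1), each $Q_\gamma$ is a polynomial of degree at most $pL$ in $M^\top M$. Together with Step 2, this shows that the Taylor polynomials of $\psi$ lie in $\mathcal P$.

Now let $0\le\xi_i\le1/r_i$, and choose $l$ attaining the minimum in $\delta$. The matrix in (12) has norm $\lesssim1+|\Gamma|$. The $l$ columns of $M\Xi$ with the largest $r_i$ form a matrix whose least singular value is at most $\varsigma_l/r_{(l)}$. So the least singular value of the matrix in (12) is at most
$$\varsigma_l/r_{(l)}+|\Gamma|\,r_{(l)}^{-1/2}\le(1+|\Gamma|)\,\delta^{1/2}.$$
It follows that (12) is $O(\delta^L)$. View it as a polynomial of bounded degree in $(r_i\xi_i)_i\in[0,1]^p$. Its coefficients are then $O(\delta^L)$, which means $|Q_\gamma|\lesssim\delta^L\prod_ir_i^{\gamma_i}$. Combining this with (11) proves the lemma. ∎

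The function $\psi$ can be large, but only for a small set of bases.

**Lemma 2.** *For every $M$, we have $\mathbb E\big[\Pi(MV)\,\delta(MV)^L\big]\lesssim1$.*

*Proof.* By invariance, assume $M=\operatorname{diag}(\varsigma_i)$. Put $\Pi_0=\prod_{i<j}a_i/a_j$ and let $0<\eta\le1$. If $\delta(MV)\ge\eta$, then (5) gives $a_l/\sqrt p\le r_{(l)}(MV)\le a_l/\eta$ for all $l$. Hence $\Pi(MV)\lesssim\eta^{-q}\Pi_0$.

We always have $a_i|V_{ij}|\le r_j(MV)$. So if $\delta(MV)\ge\eta$, some permutation of the columns of $V$ lies in
$$\mathcal A=\{V:\ |V_{ij}|\le a_j/(\eta a_i)\text{ for all }i,j\}.$$
Gram–Schmidt on the rows of a standard Gaussian matrix gives $\Gamma=RV$, where $R$ is lower triangular and independent of the Haar matrix $V$. Suppose $V\in\mathcal A$ and $|R|\le1$. Since $a_l\ge a_i$ for $l\le i$, we get $|\Gamma_{ij}|\le p\,a_j/(\eta a_i)$. The entries $\Gamma_{ij}$ with $i<j$ are independent and have bounded densities, so
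$$\mathbb P(\mathcal A)\,\mathbb P(|R|\le1)\lesssim\eta^{-q}/\Pi_0 .$$
As $\mathbb P(|R|\le1)=\mathbb P(|\Gamma|\le1)>0$, we conclude that $\mathbb P(\delta(MV)\ge\eta)\lesssim\eta^{-q}/\Pi_0$.

The event $\eta\le\delta(MV)\le2\eta$ therefore contributes $O(\eta^{L-2q})$ to the expectation. Since $L>2q$, the sum over $\eta=2^{-1},2^{-2},\dots$ converges. ∎

For uniform approximation we also need to cut off the large values of $\psi$.

**Lemma 3.** *For each integer $A\ge1$ there is an entire function $\psi_A$ whose Taylor polynomials at $0$ lie in $\mathcal P$, with $|\partial^\alpha\psi_A(0)|\le C^{1+|\alpha|}$ for all $\alpha$. For $|\alpha|\le2$, uniformly in $M$ and $A$,*
$$|\partial^\alpha\psi_A(M)|\lesssim A,\qquad \mathbb E\big|\partial_M^\alpha[\psi_A(MV)]\big|^2\lesssim1,\qquad \big|\partial_M^\alpha[\mathbb E\psi_A(MV)-\Phi(M)]\big|\lesssim\frac1A .\tag{13}$$

*Proof.* Let $\varphi\ge0$ be a Schwartz function with integral $1$ and compact spectrum that is a product of radial functions of the columns. Put
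$$\chi=\mathbf 1_{\{\Pi\le A^2\}}*\varphi,\qquad\psi_A=\chi\psi .$$
The function $\chi$ is smooth and radial in each column, so its Taylor polynomials are polynomials in the $|M_i|^2$. Hence those of $\psi_A$ lie in $\mathcal P$. The spectrum of $\psi_A$ lies in a fixed ball, so $\psi_A$ is entire.

We have $\Pi(M+M')\le\Pi(M)(1+|M'|)^{2q}$. Convolving the inequalities $\mathbf 1_{\{\Pi\le A^2\}}\le A\Pi^{-1/2}$ and $\mathbf 1_{\{\Pi>A^2\}}\le\Pi^{1/2}/A$ with $\varphi$ therefore gives
$$0\le\chi\le1,\qquad\chi\lesssim A\,\Pi^{-1/2},\qquad1-\chi\lesssim\Pi^{1/2}/A .$$
Lemmas 1 and 2 now give (13) for $\alpha=0$.

Fix $\vartheta$ such that $\hat\vartheta\in C_c^\infty$ equals $1$ near a centered ball containing the spectra of $\Phi$ and of all $\psi_A$. On $\Phi$ and on each $\psi_A(\,\cdot\,V)$, the operator $\partial^\alpha$ acts as convolution with $\partial^\alpha\vartheta$. The bounds for $\alpha=0$ are uniform in $M$, so Minkowski's inequality gives the rest of (13).

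Finally, $|\psi_A(M)|\lesssim(1+|M|)^{q/2}$. Integrating by parts a fixed number of times in the Fourier integral for $\partial^\alpha\vartheta$ gives
$$|\partial^\alpha\vartheta(M)|\le C^{1+|\alpha|}(1+|M|)^{-q-p^2-1}.$$
The bound on $\partial^\alpha\psi_A(0)=(\psi_A*\partial^\alpha\vartheta)(0)$ follows. ∎

We now return to the model. For a frequency $\omega$, write
$$\langle\omega,x\rangle=\langle W,X\rangle+u,\qquad M=XW^\top,$$
where $W\in\mathbb R^{p\times m}$ and $u$ is a linear function of $(T,h)$. Since $K$ is invariant, $|\langle O,M\rangle+u|\le|\omega|_K$ on $K$ for every $O\in O(p)$. The maximum of $\langle O,M\rangle$ is the nuclear norm of $M$, and $O$ can be replaced by $-O$. Therefore
$$|M|+|u|\le|\omega|_K\quad\text{on }K.\tag{14}$$
Given $c=\binom{c_1}{c_2}\in\mathbb C^{d\times m'}$, split in the same way as $Z$, and a function $\phi(M,u)$, define
$$\Lambda[\phi](x)=\binom{-\mathrm i\,\nabla_M\phi(M,u)\,c_1}{\phi(M,u)\,c_2}.$$
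In case (a), put $e_\ell(u)=e^{\mathrm iu}$. In cases (b) and (c), let $e_\ell$ be the Taylor polynomial of $e^{\mathrm iu}$ of degree $\ell$.

**Lemma 4.** *Let $\ell\ge1$ and $V\in O(p)$, and let $P\in\mathcal P$ have degree at most $\ell$ in $M$. Then $\operatorname{Re}\Lambda[e_\ell(u)P(MV)]$ is a uniform limit on $K$ of models (1) of the chosen type with at most $C\ell^{2s}$ hidden neurons.*

*Proof.* Let $w_1,\dots,w_p$ be the columns of $W^\top V$. The matrix $S=(MV)^\top MV$ has entries
$$S_{ij}=Zw_i\cdot Zw_j-Tw_i\cdot Tw_j .$$
Write $P(MV)=R(S)$. Its gradient in $M$ is $2MV\,\nabla R(S)\,V^\top$, where $\nabla R$ is the gradient on symmetric matrices. Hence $\Lambda[e_\ell(u)P(MV)]=[Z,G]\binom{\sigma_1}{\sigma_2}$, with
$$\sigma_1=-2\mathrm i\,e_\ell(u)\,W^\top V\,\nabla R(S)\,V^\top c_1,\qquad\sigma_2=e_\ell(u)R(S)\,c_2-T\sigma_1 .$$
Consider the following linear functions of the MLP input:
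$$y=(|Zw_i|^2,\,Tw_i)_{i\le p}\in\mathbb R^{p(k+1)},\qquad z=(Zw_i\cdot Zw_j)_{i<j}\in\mathbb R^q .$$
Each entry of $\sigma_1$ and $\sigma_2$ is $e_\ell(u)$ times a polynomial in $v=(y,z)$. This polynomial has degree at most $\ell$ in each coordinate of $y$ and at most $pL$ in each coordinate of $z$. Its exponents thus lie in a box with $O(\ell^{2s_*})$ lattice points. It remains to approximate the real parts of $\sigma_1$ and $\sigma_2$, sharing the hidden neurons among all entries.

*Case (a).* Uniformly on bounded sets,
$$e^{\mathrm iu}v^\alpha=\lim_{\eta\to0}e^{\mathrm iu}\prod_j\Big(\frac{e^{\mathrm i\eta v_j}-1}{\mathrm i\eta}\Big)^{\alpha_j}.$$
For all $\alpha$ in the box, these expressions involve only the exponentials $e^{\mathrm i(u+\eta\alpha'\cdot v)}$ with $\alpha'$ in the same box. Each exponential takes two sine neurons.

*Case (b).* Let $\rho$ be the activation and $b$ a point given by (F3). As $\eta\to0$, the forward difference quotient of order $\alpha$ and step $\eta$ of $w\mapsto\rho(w\cdot v+b)$ at $w=0$ tends to $\rho^{(|\alpha|)}(b)v^\alpha$, uniformly for bounded $v$. So the polynomials with exponents in a given box are limits of networks with one neuron per lattice point. Applied to the variables $(y,z,u)$, this takes $O(\ell^{2s_*+1})$ neurons.

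*Case (c).* We use the construction of (b) in each layer. The first layer approximates $\operatorname{Re}e_\ell(u)$ and $\operatorname{Im}e_\ell(u)$ with $\ell+1$ neurons, and all $S_{ij}$ and $Tw_i$ with $O(1)$ neurons. The required output is a polynomial in these quantities. Its degree is at most $\ell$ in each $S_{ii}$ and is bounded in every other variable. The second layer approximates it on a bounded neighborhood of their range with $O(\ell^p)$ neurons. Choose the second layer first. By its uniform continuity, a sufficiently accurate first layer then gives the claim. ∎

*Proof of Theorem 1.* Fix $F$ and a representing measure $d\mu=c(\omega)\,d|\mu|$, where $|c(\omega)|=1$. Put $\lambda=1+|\omega|_K$. By scaling, assume $\int\lambda^sd|\mu|=1$. Note that $s\ge1/2$ in all three cases.

Let $\bar F(Z,h)$ be the average of $OF(O^\top Z,h)$ over $O\in O_G(d)$. Since $f$ is subequivariant, $\|f-\bar F\|_K\le\|f-F\|_K$. Since $\int Oe^{\mathrm i\langle O,M\rangle}dO=-\mathrm i\nabla\Phi(M)$,
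$$\bar F=\operatorname{Re}\int\Lambda[e^{\mathrm iu}\Phi(M)]\,d|\mu|(\omega),$$
and the integrand has norm at most $1$. Put $\epsilon=\sqrt{(m+n)\log(2N)/N}$. It suffices to approximate $\bar F$ within $O(\epsilon)$. We may assume $\epsilon\le1$, since otherwise $\sigma=0$ works.

**1. Decomposition.** Discard the frequencies with $\lambda^s>1/\epsilon$. Their total mass is at most $\epsilon$. For each remaining frequency, put $A=\lceil1/(\epsilon\lambda^s)\rceil$, so that
$$1/A\le\epsilon\lambda^s,\qquad A\lambda^s\le2/\epsilon .$$
Let $P_\ell$ be the Taylor polynomial of $\psi_A$ of degree $\ell$. Let $\ell_0=\lceil C_1\lambda\rceil$, and define
$$\phi_{\ell_0}=e_{\ell_0}P_{\ell_0},\qquad\phi_\ell=e_\ell P_\ell-e_{\ell-1}P_{\ell-1}\quad(\ell>\ell_0).$$

Take $C^2$ norms on the convex set $\{|M|+|u|\le\lambda\}$, which contains all relevant inputs by (14). By Lemma 3, the increments $P_\ell-P_{\ell-1}$ and $e_\ell-e_{\ell-1}$ have norm at most $(C\lambda)^\ell/\ell!$. The functions $P_\ell$ and $e_\ell$ have norm at most $e^{C\lambda}$. For $C_1$ large enough, it follows that
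$$\|\phi_\ell\|_{C^2}\le4^{-\ell}\quad(\ell>\ell_0),\qquad\sum_{\ell\ge\ell_0}\phi_\ell=e^{\mathrm iu}\psi_A .\tag{15}$$
In particular, $\phi_{\ell_0}$ satisfies the first two bounds of (13) on this set, including for derivatives in $u$.

**2. Sampling.** For a small constant $\eta>0$, put
$$\pi_{\ell_0}=\eta\,\ell_0^{-s},\qquad\pi_\ell=\eta\,2^{-\ell}\ell^{-s}\quad(\ell>\ell_0).$$
Then $\int\sum_\ell\pi_\ell\,\ell^{2s}\,d|\mu|\lesssim\eta$. For small $\eta$, the measure $\pi_\ell\,d|\mu|\,dV$ on triples $(\omega,V,\ell)$ has mass at most $1$. A *trial* draws a triple from this measure and returns the function
$$\zeta=\pi_\ell^{-1}\operatorname{Re}\Lambda[\phi_\ell(MV,u)].$$
With the remaining probability it returns $\zeta=0$, which needs no neurons. By Lemma 4, we can choose $\eta$ so that the expected number of neurons per trial is at most $1/4$.

By (13) and (15), at each $x\in K$,
$$|\mathbb E\zeta(x)-\bar F(x)|\lesssim\epsilon+\int A^{-1}d|\mu|\lesssim\epsilon,$$
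$$\mathbb E|\zeta(x)|^2\lesssim\int\Big(\ell_0^s+\sum_{\ell>\ell_0}8^{-\ell}\ell^s\Big)d|\mu|\lesssim1,$$
$$|\zeta(x)|\lesssim\max\Big\{A\ell_0^s,\ \sup_\ell2^{-\ell}\ell^s\Big\}\lesssim1/\epsilon .$$
The integrals are over the retained frequencies. The last bound also holds for the Lipschitz constant of $\zeta$ as a function of $(M,u)$.

**3. The uniform error.** Let $\bar\zeta$ be the mean of $N$ independent trials. By Markov's inequality, these trials use at most $N$ neurons with probability at least $3/4$.

Give the span of $K$ the norm whose unit ball is the convex hull of $K\cup-K$. In this norm, $K$ contains an $N^{-2}$-net with at most $(3N^2)^{dm+n}$ points. Apply (F4) at each net point with $t=C(m+n)\log(2N)$. For $C$ large enough, with probability at least $3/4$ we have
$$|\bar\zeta-\mathbb E\zeta|\lesssim\sqrt{t/N}+t/(\epsilon N)\lesssim\epsilon$$
on the whole net.

By (14) and linearity, moving from a point of $K$ to its nearest net point changes $(M,u)$ by at most $\lambda N^{-2}$. Since $\lambda\le\epsilon^{-1/s}\le\epsilon^{-2}$, each trial changes by $O(\epsilon^{-3}N^{-2})=O(\epsilon)$, and so does $\mathbb E\zeta$.

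Thus some outcome uses at most $N$ neurons and satisfies $\|\bar\zeta-\bar F\|_K\lesssim\epsilon$. Placing the networks of Lemma 4 side by side proves (2).

**4. The mean-square error.** Repeat Steps 1 and 2 with $\epsilon=N^{-1/2}$. The second-moment bound gives $\mathbb E\|\bar\zeta-\mathbb E\zeta\|_{L^2(\nu)}^2\lesssim1/N$. Markov's inequality, applied to this error and to the neuron count, completes the proof. ∎

### A.2 Proof of Theorem 2

A *ridge function* is a function $x\mapsto\rho(w\cdot x)$ with $\rho:\mathbb R\to\mathbb C$ continuous. The next lemma says that a function with widely spread spectrum, multiplied by a plane wave in one more variable, is far from every short ridge sum.

**Lemma 5.** *Fix a ball $U\subset\mathbb R^D$ of radius $2r$, a cube $Q\subset\mathbb R^D$ and $c_0>0$. There are $c,\lambda_0>0$ with the following property. Let $\lambda\ge\lambda_0$, and let $g\in C_c^\infty(\mathbb R^D)$ be supported in the concentric ball of radius $r$, with*
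$$|\hat g(\lambda v)|\ge c_0\lambda^{-D/2}\|g\|_2\qquad(v\in Q).\tag{16}$$
*Then every sum $\mathcal R$ of at most $c\lambda^D$ ridge functions on $\mathbb R^{D+1}$ satisfies*
$$\|g(y)e^{\mathrm i\lambda u}-\mathcal R(y,u)\|_{L^2(U\times[-1,1])}\ge c\|g\|_2 .$$

*Proof.* We construct a test function that is exactly orthogonal to $\mathcal R$, so that the size of the weights plays no role. Constants in this proof depend only on $U$, $Q$ and $c_0$. Put $\ell=\lfloor\lambda/10\rfloor$.

**1. A function of $u$ with vanishing moments.** On $[-1,1]$, let $\theta$ be $e^{\mathrm i\lambda u}$ minus its $L^2$ projection onto the polynomials of degree at most $2\ell$. Extend $\theta$ by zero.

The interval contains $\lfloor\lambda/\pi\rfloor$ disjoint periods of $\cos\lambda u$. The real part of the projection changes sign in at most $2\ell$ of them. Each other period contributes at least $\pi/(2\lambda)$ to $\|\theta\|_2^2$. For large $\lambda$, therefore,
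$$\tfrac18\le\hat\theta(\lambda)=\|\theta\|_2^2\le2 .$$
The vanishing moments give $\hat\theta(t)=t^{2\ell+1}\hat\theta_1(t)$, where $\theta_1$ is supported in $[-1,1]$. With Taylor's formula and $\|\theta\|_1\le2$, they also give
$$|\hat\theta(t)|\le\frac{2|t|^{2\ell}}{(2\ell)!}\le2\Big(\frac e4\Big)^{2\ell}\Big(\frac{2|t|}\ell\Big)^{2\ell}.$$
Use this for $|t|\le\ell/2$ and Plancherel's identity elsewhere. We obtain
$$\int|\hat\theta(t)|^2\max\Big\{1,\frac\ell{2|t|}\Big\}^{4\ell}dt\lesssim1 .\tag{17}$$

**2. A filter in $y$.** Let $\eta\in\mathbb R^D$ have independent coordinates with density proportional to $\operatorname{sinc}(at/\ell)^{2\ell+2}$, where $\operatorname{sinc}t=(\sin t)/t$ and $a=r/(4\sqrt D)$. The characteristic function of $\eta$ is supported in the ball of radius $r$ about $0$. We have
$$\int t^{2\ell}\operatorname{sinc}(t)^{2\ell+2}dt\le\pi,\qquad\int\operatorname{sinc}(t)^{2\ell+2}dt\ge2(\sin1)^{2\ell+2},$$
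so $\mathbb E|\eta|^{2\ell}\le(C\ell)^{2\ell}$.

For a large constant $C_1$, put $\beta(\xi)=\mathbb P(|\xi-\eta|\le C_1\lambda/2)$. The inverse Fourier transform of $\beta$ is supported in the ball of radius $r$ about $0$. Markov's inequality gives
$$\beta\ge\tfrac12\ \text{ on }\lambda Q,\qquad0\le\beta(\xi)\le\max\Big\{1,\frac{|\xi|}{C_1\lambda}\Big\}^{-2\ell}.\tag{18}$$

**3. A polynomial vanishing at the ridge directions.** Fix a constant $R$ such that $R\ge2C_1\lambda/\ell$ for all large $\lambda$ and $|v|\le R$ on $Q$. Let $\mathcal V$ be the set of frequencies $\nu$ in the Fourier basis of $Q$ with $|\nu|\le\ell/(2eR)$. Then $|\mathcal V|\gtrsim\lambda^D$. The Taylor polynomial $E_\nu$ of $e^{\mathrm i\nu\cdot v}$ of degree $\ell-1$ satisfies
$$|E_\nu(v)-e^{\mathrm i\nu\cdot v}|\le\Big(\frac{|v|}{2R}\Big)^\ell .\tag{19}$$

Write the directions of $\mathcal R$ as $(w_j,w_{j0})\in\mathbb R^D\times\mathbb R$. Consider the coefficient vectors $\gamma\in\mathbb C^{\mathcal V}$ for which
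$$P=|\mathcal V|^{-1/2}\sum_\nu\gamma_\nu E_\nu$$
vanishes at every point $w_j/w_{j0}$ with $w_{j0}\ne0$. If $c$ is small, they form a subspace of dimension at least $|\mathcal V|/2$. Let $\gamma$ be a standard complex Gaussian vector in this subspace. Its covariance is an orthogonal projection, so (19) gives
$$\mathbb E|P(v)|^4=2\big(\mathbb E|P(v)|^2\big)^2\le32\max\{1,|v|/R\}^{4\ell}.\tag{20}$$
If each $E_\nu$ were replaced by $e^{\mathrm i\nu\cdot v}$, orthogonality would make the average of $\mathbb E|P|^2$ over $Q$ at least $1/2$. By (19), this replacement has root-mean-square error at most $2^{-\ell}$ on $Q$. For large $\lambda$, therefore,
$$\int_Q\mathbb E|P(v)|^2dv\gtrsim1 .\tag{21}$$

**4. The test function.** Define $\tau(y,u)$ by
$$\hat\tau(\xi,t)=\hat g(\xi)\,\beta(\xi)\,|P(\xi/t)|^2\,\hat\theta(t).$$
This is the polynomial $t^{2\ell+1}|P(\xi/t)|^2$ times $\hat g(\xi)\beta(\xi)\hat\theta_1(t)$. Hence $\tau$ is supported in $\bar U\times[-1,1]$. By the choice of $R$,
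$$\max\Big\{1,\frac{|\xi|}{R|t|}\Big\}\le\max\Big\{1,\frac{|\xi|}{C_1\lambda}\Big\}\max\Big\{1,\frac\ell{2|t|}\Big\}.$$
Equations (17), (18) and (20) then give $\mathbb E\|\tau\|_2^2\lesssim\|g\|_2^2$. In particular, $\tau\in L^2$ almost surely.

The transform $\hat\tau$ vanishes on the hyperplane $t=0$. By the choice of $P$, it therefore vanishes on every line $\mathbb R(w_j,w_{j0})$. The image of the measure $\tau\,dy\,du$ under each corresponding linear form has zero Fourier transform, so it is zero. Thus $\langle\mathcal R,\tau\rangle=0$.

On the other hand,
$$\langle ge^{\mathrm i\lambda u},\tau\rangle=(2\pi)^{-D}\,\hat\theta(\lambda)\int|\hat g(\xi)|^2\beta(\xi)\,|P(\xi/\lambda)|^2d\xi .$$
The integrand is nonnegative. Restricting it to $\lambda Q$ and using (16), (18) and (21) shows that the expectation of this pairing is $\gtrsim\|g\|_2^2$. By Cauchy–Schwarz,
$$\|g\|_2^2\lesssim\|ge^{\mathrm i\lambda u}-\mathcal R\|_{L^2(U\times[-1,1])}\;\mathbb E\|\tau\|_2 .$$
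Since $\mathbb E\|\tau\|_2\lesssim\|g\|_2$, the lemma follows. ∎

*Proof of Theorem 2.* Constants now depend on $d$, $n$ and $s$. It suffices to treat $m=p$ and $m'=1$. For larger $m$, use a target that ignores the extra columns and set those columns to zero. For larger $m'$, pad the target with zeros.

**1. The target.** Write $h=(h',u)$ with $u\in\mathbb R$. Put $S=Z^\top Z$ and $y=(S,T,h')\in\mathbb R^D$. Choose a small ball $U$ about $y_0=(I,0,0)$ on which
$$S-T^\top T\succeq I/2,\qquad S\preceq2I,\qquad|h'|\le1 .$$
Every point of $U\times[-1,1]$ comes from an input $(Z,h)$, and all such inputs lie in $K$. For these inputs, the square matrix $[Z,G]$ has a bounded inverse. By (F2), Lebesgue measure in $Z$ pushes forward to $c\det(S-T^\top T)^{-1/2}dS\,dT$. This density is smooth on $U$ and bounded above and below there.

Fix a smooth cutoff $\chi_1(S,T)\chi_2(h')$ supported in the concentric ball of half the radius, with both factors equal to $1$ near the center. For large $\lambda$, define
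$$g(y)=\underbrace{\chi_1(S,T)\,\Phi(\lambda X)}_{g_1(S,T)}\ \underbrace{\chi_2(h')\,e^{\mathrm i\lambda|h'|^2}}_{g_2(h')},\qquad F_\lambda(Z,h)=g(y)\,e^{\mathrm i\lambda u}\,z_1,$$
where $z_1$ is the first column of $Z$. If $n=1$, take $g_2=1$. The function $g$ is well defined and smooth because $\Phi(\lambda X)=\Phi(\lambda(S-T^\top T)^{1/2})$. The real and imaginary parts of $F_\lambda$ are subequivariant.

**2. The Barron norm.** We estimate Fourier measures against the submultiplicative weight $(1+|\omega|_K/\lambda)^s$, one factor at a time.

- The factor $\chi_1z_1$ is a fixed smooth, compactly supported function of $Z$. Its weighted mass is $O(1)$.
- The factor $\Phi(\lambda X)e^{\mathrm i\lambda u}$ is represented by a probability measure on $\{|\omega|_K\lesssim\lambda\}$. Its weighted mass is $O(1)$.
- Since $\|\partial^\alpha g_2\|_2\le C_\alpha\lambda^{|\alpha|}$ for all $\alpha$, Cauchy–Schwarz bounds the weighted mass of $g_2$ by $C\lambda^{(n-1)/2}$.

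Because $(1+|\omega|_K)^s\le\lambda^s(1+|\omega|_K/\lambda)^s$, it follows that
$$\|\operatorname{Re}F_\lambda\|_{\mathcal B^s}+\|\operatorname{Im}F_\lambda\|_{\mathcal B^s}\lesssim\lambda^{s+(n-1)/2}.\tag{22}$$

**3. The spectrum.** Since $O(p)$ is a compact manifold of dimension $q$,
$$\int|\Phi(\lambda X)|^2e^{-|X|^2}dX=\pi^{p^2/2}\iint e^{-\lambda^2|O-O'|^2/4}\,dO\,dO'\lesssim\lambda^{-q}.$$
Hence $\|g\|_2\lesssim\lambda^{-q/2}$.

Next, write the Fourier integral of $g_1$ in the variable $Z$. All factors other than $\Phi$ are $O(p)$-invariant, so we may replace $\Phi(\lambda X)$ by $e^{\mathrm i\lambda\operatorname{tr}X}$. For symmetric $A$ and $B\in\mathbb R^{k\times p}$, this gives
$$\hat g_1(\lambda A,\lambda B)=\int_{\mathbb R^{d\times p}}\tilde\chi(Z)\,e^{\mathrm i\lambda(\operatorname{tr}X-\langle A,Z^\top Z\rangle-\langle B,T\rangle)}dZ,$$
where $\tilde\chi\in C_c^\infty$ is fixed and positive near $Z_0=\binom I0$.

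For $(A,B)$ near $(I/2,0)$, the phase is a nondegenerate quadratic. Its only critical point is $X=A^{-1}/2$, $T=-BA^{-1}/2$, which is near $Z_0$. Stationary phase [8, Section 7.7] gives $|\hat g_1(\lambda A,\lambda B)|\gtrsim\lambda^{-dp/2}$, uniformly for such $(A,B)$ and large $\lambda$. In the same way, $|\hat g_2(\lambda v')|\gtrsim\lambda^{-(n-1)/2}$ for $v'$ near $0$.

Since $dp+n-1=D+q$, there is a fixed cube $Q$ on which
$$|\hat g(\lambda v)|\gtrsim\lambda^{-(D+q)/2}.$$
This proves (16). By Plancherel's identity, it also gives $\|g\|_2\gtrsim\lambda^{-q/2}$.

**4. The lower bound.** Take $\lambda=C_2N^{1/D}$ with $C_2$ large. Suppose that two models with $N$ neurons each approximate $\operatorname{Re}F_\lambda$ and $\operatorname{Im}F_\lambda$ within $\epsilon$ in $L^2$ of the uniform distribution. Restrict to $y\in U$, multiply by $[Z,G]^{-1}$, and take the first coordinate. This approximates $g(y)e^{\mathrm i\lambda u}$ within $C\epsilon$ in $L^2(U\times[-1,1])$ by at most $2N+1$ ridge functions, counting the output bias.

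Lemma 5 now gives $\epsilon\gtrsim\lambda^{-q/2}$. So one of the two parts has error $\gtrsim\lambda^{-q/2}$ for every such model. Normalize that part using (22). Since $D=2s_*+q+n-1$, the resulting target has error at least
$$c\,\lambda^{-s-(q+n-1)/2}=c\,\lambda^{-D/2-(s-s_*)}\gtrsim N^{-\frac12-\frac{s-s_*}D}.$$
The uniform error is at least the $L^2$ error, which proves (3). ∎

### A.3 Proof of Corollary 3

For the model (4), the entries of $S$ in Lemma 4 are linear functions of the MLP input, and the correction $-T\sigma_1$ is no longer needed. We can take $y=(S_{11},S_{22})$ and $z=S_{12}$. The neuron counts become $O(\ell^2)$, $O(\ell^3)$ and $O(\ell^2)$ in cases (a), (b) and (c). The rest of the proof of Theorem 1 is unchanged.

For the lower bound, take the target $f(X,h)$ given by Theorem 2 for $(d,k)=(2,0)$, where $s_*=1$ and $D=n+2$. Give it a zero vertical component. This does not increase its Barron norm. On the set $T=0$, the horizontal part of (4) is exactly the model (1) for $(d,k)=(2,0)$, so (3) applies. ∎
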